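# Global Convergence of Rank One Alternating Minimization for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval asks for a signal $v$ given the intensities $|f_n^*v|^2$, $n=1,\dots,N$. Cai, Liu and Wang split the unknown into two variables and proved that alternating gradient descent converges to a critical point of the resulting objective. We determine when the limit is the signal. A single complex Gaussian frame with $N=O(d)$ vectors works for all signals, all noise vectors and all penalty parameters: from almost every initial guess, the algorithm recovers the signal up to an error of the order of the noise. A safeguarded version converges from every initial guess at an explicit linear rate. For real Gaussian frames, recovery of all signals has the sharp threshold $N=d^2/\sqrt{12}$.

## 1. Introduction

Many imaging devices record the intensity of a wave and lose its phase. In the finite dimensional model one has a frame $\mathcal F=\{f_n\}_{n=1}^N$ in $\mathbb H^d$, where $\mathbb H=\mathbb R$ or $\mathbb C$ and $d\ge2$. One observes
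$$b_n=|f_n^*v|^2+\omega_n,\qquad n=1,\dots,N,$$
with signal $v\in\mathbb H^d$ and noise $\omega\in\mathbb R^N$. Cai, Liu and Wang [6] proposed to minimize
$$E(x,y)=\frac1N\sum_{n=1}^N|x^*f_nf_n^*y-b_n|^2+\lambda\|x-y\|^2 \tag{1.1}$$
by alternating gradient steps in $x$ and $y$. Their main theorem [6, Theorem 3.2] states that, for $\lambda>0$, any initial guess and a small enough step size, the iterates converge to a critical point of $E$. The origin is such a point, so a question remains.

**The Recovery Problem.** *How many measurements ensure that the limit is the signal, whatever the signal may be?*

We know of no earlier answer for (1.1). The related guarantees fall into three categories: (A) convex or carefully initialized methods, (B) the global geometry of the unsplit loss $G(x)=E(x,x)$, and (C) modified objectives.

In the first category, PhaseLift [7] and truncated Wirtinger flow [8] succeed with $O(d)$ Gaussian measurements. They need a semidefinite program and a spectral initialization, respectively.

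In the second category, Sun, Qu and Wright [17] showed that $G$ has no spurious local minima when $N\ge Cd\log^3d$. This was improved to $Cd\log d$ in [3]; see also [16]. These results concern one signal, fixed before the frame is drawn. Below $d\log d$ even local convexity fails [14]. The criterion of Fougereux, Josz and Li [9] covers all signals, but it asks for concentration of the fourth moment tensor. Testing it on $f_1/\|f_1\|$ shows that this needs $N\ge cd^2$. For noisy data and $N\ge Cd$, Huang and Xu [11] bound the error of the *global* minimizers of $G$.

In the third category, $O(d)$ measurements suffice after changing the loss [4] or raising the search rank to order $\log d$ [16]. The second approach was recently extended to coded diffraction patterns [5].

In this paper we keep the objective (1.1) and prove the following for Gaussian frames.

* Over $\mathbb C$ with $N\ge Cd$, every second-order critical point of $E$ satisfies $\|yx^*-vv^*\|_F\le C\|\omega\|/\sqrt N$. This holds simultaneously for all $v$, all $\omega$ and all $\lambda\ge0$ (Theorem 2.4).
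* The algorithm of [6] converges to such a point from almost every initial guess. A safeguarded version reaches this accuracy from every initial guess, with a geometric decrease that begins at the first iteration (Theorem 3.2).
* Over $\mathbb R$, the algorithm recovers all signals above $N=d^2/\sqrt{12}$ and fails to do so below it (Theorem 4.1).

The proof isolates the few measurements that spoil concentration. Their frame vectors are nearly orthogonal, so we use them as coordinate axes and treat them exactly. Bounds for adaptively chosen rows appear in [5], where those rows are erased. Testing with entrywise phase rotations is familiar from phase synchronization [2], and the identity in Step 5 below is of a kind standard in low rank recovery [10].

## 2. Second-Order Critical Points of Rank One Minimization

Derivatives are taken with respect to the real Euclidean structure. A *second-order critical point* is a point with $\nabla E=0$ and $\nabla^2E\succeq0$. Constants, including those in $O(\cdot)$, are absolute unless we say otherwise. Matrix errors are measured in operator norm. Put
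$$\mathcal M(Z)=(f_n^*Zf_n)_{n=1}^N,\qquad \mathcal M^*(g)=\frac1N\sum_ng_nf_nf_n^*,\qquad \|g\|_N=\frac{\|g\|}{\sqrt N}.$$
Let $f$ be a standard Gaussian vector in $\mathbb H^d$. For Hermitian $Z$, the matrix $\mathcal L(Z)=\mathbb E\,(f^*Zf)ff^*$ equals $Z+(\operatorname{tr}Z)I$ over $\mathbb C$ and $2Z+(\operatorname{tr}Z)I$ over $\mathbb R$. Set $K(Z)=\operatorname{tr}(Z\mathcal L(Z))$. Write $F_J$ for the matrix with columns $f_n$, $n\in J$.

We call $\mathcal F$ *$\varepsilon$-regular* if

(R0) $\frac1N\sum_n|f_n^*w|^4\le C_0\Gamma\|w\|^4$ for all $w$, where $\Gamma=1+d^2/N$,

and if, for every subspace $W$ of dimension at most 3 and every $\omega\in\mathbb R^N$, some index set $J$ has the following properties.

(R1) $|J|\le\varepsilon d$ and $\|d^{-1}F_J^*F_J-I\|\le\varepsilon$.

(R2) For all unit vectors $w_1,w_2\in W$ and $w_3,w_4\in\mathbb H^d$,
$$\Big|\frac1N\sum_{n\notin J}\prod_{i=1}^4\operatorname{Re}(f_n^*w_i)-\mathbb E\prod_{i=1}^4\operatorname{Re}(f^*w_i)\Big|\le\varepsilon.$$

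(R3) $\big\|\frac1N\sum_{n\notin J}\omega_nf_nf_n^*\big\|\le C_0\|\omega\|_N$.

Here $C_0$ is the absolute constant supplied by the next lemma, which is proved in Appendix A.

**Lemma 2.1.** *For each $\varepsilon>0$ there are $C,c>0$ such that $N\ge Cd$ independent standard Gaussian vectors in $\mathbb H^d$ are $\varepsilon$-regular with probability at least $1-4e^{-cd}$.*

From now on $\varepsilon$ is small. Since $\operatorname{Im}(f_n^*w)=\operatorname{Re}(f_n^*(-iw))$, condition (R2) also covers imaginary parts. In particular,
$$\|\mathcal M(Z)\|_N^2\ge(1-O(\varepsilon))K(Z)\quad\text{for Hermitian $Z$ of rank at most 3}. \tag{2.1}$$
Over $\mathbb C$, applying this to the Hermitian and skew-Hermitian parts of $yx^*-vv^*$ gives
$$\|yx^*-vv^*\|_F\le2\big(\sqrt{E(x,y)}+\|\omega\|_N\big). \tag{2.2}$$

**Lemma 2.2.** *Let $\mathcal F$ be $\varepsilon$-regular, and fix $W$ and $\omega$. There is a matrix $B$, with singular values in $[1-\varepsilon,1+\varepsilon]$, such that after the substitutions $w\mapsto Bw$ and $f_n\mapsto(B^*)^{-1}f_n$ we have*
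$$\|\mathcal M(Z)\|_N^2=K(Z)+\sum_j\kappa_jZ_{jj}^2+O(\varepsilon\|Z\|_F^2), \tag{2.3}$$
$$\mathcal M^*\mathcal M(Z)=\mathcal L(Z)+\operatorname{diag}(\kappa_jZ_{jj})+O(\varepsilon\|Z\|_F), \tag{2.4}$$
$$\mathcal M^*(\omega)=\operatorname{diag}(\kappa_j\delta_j)+O(\|\omega\|_N),\qquad\sum_j\kappa_j\delta_j^2\le\|\omega\|_N^2. \tag{2.5}$$
*Here $\delta_j\in\mathbb R$, $\kappa_j\in\{0,d^2/N\}$, and at most $\varepsilon d$ of the $\kappa_j$ are nonzero. Formula (2.3) holds for Hermitian $Z$ whose quadratic form vanishes on $W^\perp$, and (2.4) for Hermitian $Z$ with range in $W$. We may also require one given vector to have real coordinates.*

**Proof.** Let $F_J/\sqrt d=U\Sigma V^*$ be a thin singular value decomposition, and put $B_0=U\Sigma U^*+I-UU^*$. Then $\|B_0-I\|\le\varepsilon$, and $B_0^{-1}F_J/\sqrt d$ has orthonormal columns. Compose $B_0$ with a unitary matrix that takes these columns to coordinate axes, choosing its phases so that the given vector becomes real.

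The substitutions preserve every $f_n^*w$. They preserve (R2) and (R3) up to constant factors. Number the frame so that $f_j$ lies on the $j$th axis for $j\in J$. Put $\kappa_j=d^2/N$ and $\delta_j=\omega_j/d$ for these $j$, and zero otherwise.

The indices in $J$ give exactly the terms containing $\kappa_j$. The other indices are handled by (R2) and (R3). For (2.3), write $Z=\sum_i(w_ih_i^*+h_iw_i^*)$, where the $w_i$ are an orthonormal basis of $W$ and $\|h_i\|\le\|Z\|_F$. ∎

We next record the derivatives of $E$. Write $x=z+u$ and $y=z-u$, and let $[p,p']=-i(pp'^*-p'p^*)$. Define
$$\Delta=zz^*-uu^*-vv^*,\qquad Q=[z,u],\qquad r=\mathcal M(\Delta)-\omega,\qquad q=\mathcal M(Q),$$
and put $S=\mathcal M^*(r)$, $T=\mathcal M^*(q)$ and $\tau=\operatorname{tr}\Delta$. Then $yx^*-vv^*=\Delta+iQ$, so
$$E=\|r\|_N^2+\|q\|_N^2+\Lambda(u),\qquad\Lambda(u)=4\lambda\|u\|^2. \tag{2.6}$$
Along the line $(z+t\xi,u+t\eta)$, the coefficients of $t$ and $t^2$ in $E$ are
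$$E_1=2\operatorname{tr}(SP_1)+2\operatorname{tr}(TQ_1)+2\Lambda(u,\eta), \tag{2.7}$$
$$E_2=\|\mathcal M(P_1)\|_N^2+\|\mathcal M(Q_1)\|_N^2+2\xi^*S\xi-2\eta^*S\eta+2\operatorname{tr}(T[\xi,\eta])+\Lambda(\eta). \tag{2.8}$$
Here $P_1=\xi z^*+z\xi^*-\eta u^*-u\eta^*$, $Q_1=[\xi,u]+[z,\eta]$, and $\Lambda(\cdot,\cdot)$ is the real bilinear form of $\Lambda$.

The following dichotomy is the key estimate.

**Proposition 2.3.** *There is an absolute $\varepsilon>0$ with the following property. Let $\mathcal F\subset\mathbb C^d$ be $\varepsilon$-regular and $\lambda\ge0$. Suppose that $\sigma=\sqrt{E(x,y)}>0$ and*
$$\|\omega\|_N\le\varepsilon\sigma,\qquad\big|\|x\|^2-\|y\|^2\big|\le\varepsilon\sigma.$$
*Put $R^2=\sigma+\|v\|^2$. Then $\|\nabla E(x,y)\|>\varepsilon\sigma R$, or $\nabla^2E(x,y)$ has an eigenvalue below $-\varepsilon R^2$.*

**Proof.** Suppose that both alternatives fail. By the scaling $(x,y,v,b,\lambda)\mapsto(tx,ty,tv,t^2b,t^2\lambda)$ we may assume $\sigma=1$. Apply Lemma 2.2 to $W=\operatorname{span}\{z,u,v\}$, making $z$ real. Formulas (2.6)–(2.8) remain valid with $\Lambda(u)=4\lambda\|B^{-1}u\|^2$.

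In the new coordinates put $\nu=\|v\|$, $R^2=1+\nu^2$ and $u^*z=a+i\beta$. This changes $R$ by a factor $1+O(\varepsilon)$. The hypothesis on $\|x\|^2-\|y\|^2$ becomes $a=O(\varepsilon)(1+\|z\|\|u\|)$. Call a vector *short* if its norm is $O(1/R)$. Our supposition gives
$$E_1=O(\varepsilon),\qquad E_2\ge-O(\varepsilon)\qquad\text{for short }\xi,\eta. \tag{2.9}$$

*Step 1: Crude bounds.* We have $\|\mathcal M(\Delta)\|_N\le1+\varepsilon$ and $\|q\|_N\le1$. By (2.3),
$$K(\Delta)+\sum_j\kappa_j\Delta_{jj}^2\le1+O(\varepsilon),\qquad\|Q\|_F=O(1). \tag{2.10}$$
Since $\|Q\|_F^2=2\|z\|^2\|u\|^2-2a^2+2\beta^2$, it follows that $\|z\|\|u\|=O(1)$ and $a=O(\varepsilon)$. The inequality $\|u\|^4\le|u^*z|^2-u^*\Delta u$ then gives $\|u\|=O(1)$. As $\tau=O(1)$, we get $\|z\|^2=\nu^2+O(1)$. Hence $\|z\|=O(R)$ and $u$ is short.

With $\rho_j=\kappa_j(\Delta_{jj}-\delta_j)$, formulas (2.4) and (2.5) give
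$$S=\Delta+\tau I+\operatorname{diag}(\rho_j)+O(\varepsilon),\qquad T=Q+2\beta I+\operatorname{diag}(\kappa_jQ_{jj})+O(\varepsilon). \tag{2.11}$$

*Step 2: The vector $z$ is not small.* At least two of the $\kappa_j$ vanish. Choose a unit vector $\xi\perp z$ supported on such coordinates, with $u^*\xi$ real, and take $\eta=0$. By (2.3), (2.8) and (2.11),
$$E_2\le2\|z\|^2+2\|u\|^2+2\tau+O(\varepsilon R^2)=4\|z\|^2-2\nu^2+O(\varepsilon R^2).$$
Applying (2.9) to $\xi/R$ yields
$$\|z\|^2\ge\tfrac25\nu^2-O(\varepsilon). \tag{2.12}$$

*Step 3: The vector $u$ is negligible.* The direction $(\xi,\eta)=(0,u)$ gives
$$\tfrac12\|q\|_N^2+\tfrac12\Lambda(u)=u^*Su+O(\varepsilon). \tag{2.13}$$
By (2.3) and (2.11),
$$\tfrac12\|q\|_N^2=\|z\|^2\|u\|^2+3\beta^2+\tfrac12\sum_j\kappa_jQ_{jj}^2+O(\varepsilon),$$
$$u^*Su\le\beta^2-2\|u\|^4+(\|z\|^2-\nu^2)\|u\|^2+\sum_j\rho_j|u_j|^2+O(\varepsilon).$$
With $A=\nu^2\|u\|^2+2\|u\|^4+2\beta^2$, we obtain
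$$A+\tfrac12\Lambda(u)+\tfrac12\sum_j\kappa_jQ_{jj}^2\le\sum_j\rho_j|u_j|^2+O(\varepsilon). \tag{2.14}$$

Let $\gamma^2=6/5$. Let $\mathcal I_+$ be the set of $j$ with $|u_j|^2+|v_j|^2<\gamma^2|z_j|^2$, and let $\mathcal I_-$ be its complement. For $j\in\mathcal I_-$,
$$\Delta_{jj}\le0,\qquad|z_j|^2+|u_j|^2+|v_j|^2\le11|\Delta_{jj}|. \tag{2.15}$$
Cauchy–Schwarz, (2.5) and (2.10) give $\sum_j\kappa_j|\delta_j\Delta_{jj}|=O(\varepsilon)$. Therefore
$$\sum_{\mathcal I_-}\rho_j|u_j|^2=-\sum_{\mathcal I_-}\kappa_j|\Delta_{jj}||u_j|^2+O(\varepsilon).$$

It remains to control $\mathcal I_0=\{j\in\mathcal I_+:\rho_j>0\}$. Take $\eta=0$ and $\xi_j=\phi_jz_j$, where $\phi_j=|u_j|^2/|z_j|^2$ on $\mathcal I_0$ and $\phi_j=0$ elsewhere. This $\xi$ is short because $|\xi_j|\le\gamma|u_j|$. We have $E_1=4\operatorname{Re}\xi^*(Sz+iTu)$, and (2.11) gives
$$Sz+iTu=(2\|z\|^2-\nu^2)z-(v^*z)v+2i\beta u+(\rho_jz_j+i\kappa_jQ_{jj}u_j)_j+O(\varepsilon R).$$

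Put $m=\sum_{\mathcal I_0}|u_j|^2$. Then $\xi^*z=m$, while $|\xi^*v|$ and $|\xi^*u|$ are at most $\gamma m$. Since $Q_{jj}=2\operatorname{Im}(z_j\bar u_j)$, we also have $\operatorname{Re}(i\bar\xi_jQ_{jj}u_j)=\phi_jQ_{jj}^2/2\ge0$. Hence
$$\sum_{\mathcal I_0}\rho_j|u_j|^2\le(\gamma\nu\|z\|+\nu^2-2\|z\|^2)m+\gamma(\beta^2+\|u\|^4)+O(\varepsilon).$$
By (2.12), the coefficient of $m$ is at most
$$(1+\gamma^2/4)\nu^2-\|z\|^2\le0.9\nu^2+O(\varepsilon).$$
So the sum over $\mathcal I_0$ is at most $0.9A+O(\varepsilon)$. Substituting into (2.14) gives first $A=O(\varepsilon)$, and then
$$A+\Lambda(u)+\sum_j\kappa_jQ_{jj}^2+\sum_{\mathcal I_+}|\rho_j||u_j|^2+\sum_{\mathcal I_-}\kappa_j|\Delta_{jj}||u_j|^2=O(\varepsilon). \tag{2.16}$$

For the rest of the proof, $o(1)$ means $O(\varepsilon^{1/4})$. By (2.16), $R\|u\|=o(1)$ and $\|q\|_N=o(1)$, so $\|r\|_N^2=1+o(1)$. By (2.13), $u^*Su=o(1)$. Since $\operatorname{tr}(S\Delta)=\frac1N\sum_nr_n(r_n+\omega_n)$, we conclude that
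$$\operatorname{tr}\big(S(zz^*-vv^*)\big)=1+o(1). \tag{2.17}$$

*Step 4: Optimality conditions in $z$ alone.* Call $\xi$ *dominated* if it is short and $|\xi_j|=O(|z_j|+|v_j|)$ for all $j$. For such $\xi$ choose
$$\eta_j=-\overline{(\xi_j/z_j)}\,u_j\quad(j\in\mathcal I_+),\qquad\eta_j=0\quad(j\in\mathcal I_-).$$
Then $|\eta_j|=O(|u_j|)$. The entry $(Q_1)_{jj}=2\operatorname{Im}(\xi_j\bar u_j+z_j\bar\eta_j)$ vanishes on $\mathcal I_+$. On $\mathcal I_-$ its square is $O(|\Delta_{jj}||u_j|^2)$ by (2.15). Also $\|Q_1\|_F=o(1)$. Thus (2.3) and (2.16) give $\|\mathcal M(Q_1)\|_N=o(1)$.

By (2.11) and (2.16), the quantities $\eta^*Su$, $\eta^*S\eta$, $\Lambda(\eta)$ and $\Lambda(u,\eta)$ are $o(1)$ as well. So (2.7) and (2.9) yield
$$\operatorname{tr}\big(S(\xi z^*+z\xi^*)\big)=o(1). \tag{2.18}$$

Suppose in addition that $\xi$ is purely imaginary. On $\mathcal I_+$ we then have $(\xi_j,\eta_j)=it_j(z_j,u_j)$ with real $t_j=O(1)$. Therefore $P_1$ has zero diagonal. The diagonal of $[\xi,\eta]$ is $t_j^2Q_{jj}$ on $\mathcal I_+$ and zero on $\mathcal I_-$, so $\operatorname{tr}(T[\xi,\eta])=o(1)$ by (2.11) and (2.16). As $z^*\xi$ is imaginary, $K(P_1)\le2\|z\|^2\|\xi\|^2+o(1)$. Now (2.8) and (2.9) give
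$$\|z\|^2\|\xi\|^2+\xi^*S\xi\ge-o(1). \tag{2.19}$$

*Step 5: A direction of negative curvature.* If $\|z\|>\nu/2$, put $\theta=z^*v/\|z\|^2$. Otherwise put $\theta=0$; in that case (2.12) forces $\nu^2=O(\varepsilon)$. In both cases $|\theta|\le2$. Let
$$h=v-\theta z,\qquad t=\|h\|^2=v^*h\le\nu^2,\qquad g=\nu^2-\|z\|^2.$$
In the first case $K(zz^*-vv^*)=2g^2+2\|z\|^2t$, so (2.10) gives $g^2+\|z\|^2t\le\frac12+o(1)$. In the second case this bound is trivial. Moreover,
$$t^2\le t\nu^2=tg+\|z\|^2t\le\tfrac14t^2+g^2+\|z\|^2t.$$
Hence
$$\|z\|^2t\le\tfrac12+o(1),\qquad t^2\le\tfrac23+o(1). \tag{2.20}$$

In particular $h$ is dominated. So is $\xi_0=\frac12(1-|\theta|^2)z-\bar\theta h$, because in the first case $(1-|\theta|^2)\|z\|^2=t-g=O(1)$. The identity
$$zz^*-vv^*=-hh^*+\xi_0z^*+z\xi_0^*,$$
together with (2.17) and (2.18), shows that $h^*Sh=-1+o(1)$.

By (2.11), $S+vv^*$ is within $o(1)$ of the real symmetric matrix $zz^*+\tau I+\operatorname{diag}(\rho_j)$. For the entrywise conjugate $\bar h$, this gives
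$$\bar h^*S\bar h\le h^*Sh+|v^*h|^2+o(1)=h^*Sh+t^2+o(1).$$
Apply (2.19) to $i\operatorname{Re}h$ and $i\operatorname{Im}h$ and add the results. By (2.20),
$$-o(1)\le\|z\|^2t+\tfrac12(h^*Sh+\bar h^*S\bar h)\le\tfrac12-1+\tfrac13+o(1).$$
This is impossible for small $\varepsilon$. ∎

**Theorem 2.4.** *Let $f_1,\dots,f_N$ be independent standard Gaussian vectors in $\mathbb C^d$, with $N\ge Cd$. With probability at least $1-4e^{-cd}$, the following hold for all $v\in\mathbb C^d$, all $\omega\in\mathbb R^N$, all $\lambda\ge0$ and every second-order critical point $(x,y)$ of $E$.*

(A) *$E(x,y)\le C\|\omega\|_N^2$ and $\|yx^*-vv^*\|_F\le C\|\omega\|_N$.*

(B) *If $\lambda>0$, then $z=\frac12(x+y)$ satisfies $\|zz^*-vv^*\|_F+\|x-y\|^2\le C\|\omega\|_N$. In particular, $x=y=e^{i\theta}v$ for some real $\theta$ when $\omega=0$.*

**Proof.** By Lemma 2.1 we may assume that Proposition 2.3 applies. If $\lambda>0$, differentiating $t\mapsto E(tx,y/t)$ at $t=1$ gives $\|x\|=\|y\|$. If $\lambda=0$, this rescaling preserves $E$, $yx^*$ and second-order criticality. So we may again assume $\|x\|=\|y\|$, passing to the limit $(0,0)$ if one factor vanishes.

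Proposition 2.3 now forces $\sqrt E\le\|\omega\|_N/\varepsilon$, and (2.2) completes (A). For (B), note that $zz^*-vv^*=\Delta+uu^*$ and
$$\|x-y\|^2=2\|yx^*\|_F-2\operatorname{Re}\operatorname{tr}(yx^*)=O(\|yx^*-vv^*\|_F).\qquad\blacksquare$$

Since $v$ is arbitrary, (A) says that $E(x,y)\le C\min G$ for *every* data vector $b\in\mathbb R^N$. The order of $N$ is optimal by a dimension count. The order of the error is attained even by global minimizers: fix $v$ and take $\omega=t\mathcal M(vv^*)$ with $t>0$.

## 3. Alternating Minimization Algorithm

### 3.1. The iteration and a safeguarded version

Let $\lambda>0$ and write $w=(x,y)$. With a constant step size $\alpha$, the algorithm of [6] repeats the sweep
$$x_{k+1}=x_k-\alpha\nabla_xE(x_k,y_k),\qquad y_{k+1}=y_k-\alpha\nabla_yE(x_{k+1},y_k). \tag{3.1}$$
The level set $\{E\le E(w_0)\}$ is compact for every frame [6, Lemma 3.1]. Let $M$ be the maximum of $\|\nabla^2_{xx}E\|$ and $\|\nabla^2_{yy}E\|$ on it. We call $w_0$ *admissible* if $\alpha M<2$. This is the step size condition of [6]. Any bounded set of initial guesses is admissible once $\alpha$ is small enough.

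No theorem can give recovery by (3.1) from every initial guess, because the origin is a fixed point. We therefore also consider a version in which the sweep competes with a negative curvature step, a device used for example in [15].

**Safeguarded iteration.**

1. Replace $(x,y)$ by $(tx,y/t)$ with $t^2=\|y\|/\|x\|$, or by $(0,0)$ if a factor vanishes.
2. From this point, perform one sweep (3.1) with $\alpha=c_0/L$. Here $L=\lambda+\Gamma(\|x\|^2+\sqrt E)$, and $c_0$ is a small absolute constant.
3. From the same point, minimize $E$ along an eigenvector of $\nabla^2E$ for its smallest eigenvalue.
4. Keep the better of the two candidates.

### 3.2. Convergence

The first lemma adapts the saddle avoidance argument of [12] to the whole admissible range of step sizes. See [13] for related results on alternating minimization.

**Lemma 3.1.** *Let $\mathcal F$ be any frame in $\mathbb H^d$, and fix $b$, $\lambda>0$ and $\alpha>0$. For almost every admissible $w_0$, the iterates (3.1) converge to a second-order critical point of $E$.*

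**Proof.** Constants in this proof may depend on all the data. Let $\Phi$ denote one sweep. Since $E$ is quadratic in each block, neither half-step increases $E$, and on the level set
$$E(w)-E(\Phi w)\ge c\|\Phi w-w\|^2,\qquad\|\nabla E(w)\|\le C\|\Phi w-w\|. \tag{3.2}$$
Bounded sequences satisfying these inequalities for a real analytic function converge [1, Theorem 3.2]. The limit $w_*$ is critical, as in [6, Theorem 3.2].

Suppose that $H(p)=\frac12\nabla^2E(w_*)[p,p]$ takes a negative value. The derivative $D=\Phi'(w_*)$ is the sweep for the quadratic form $H$, so (3.2) also holds for $H$ and $D$. Every quadratic form satisfies $\|\nabla H(p)\|^2\ge c|H(p)|$. Hence $H(Dp)\le H(p)-c|H(p)|$. Starting from $H(p)<0$, we see that $D$ has spectral radius greater than 1.

Split the space into $D$-invariant subspaces $V_+\ne0$ and $V_-$, belonging to the eigenvalues of modulus greater than 1 and at most 1. Choose norms and numbers $a>a'>1$ with $|Dp|\ge a|p|$ on $V_+$ and $|Dp|\le a'|p|$ on $V_-$. Use the maximum of these norms on the whole space. On a small closed ball $U$ around $w_*$, the map $\Phi-D$ is $\frac12(a-a')$-Lipschitz.

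Consider two orbits that stay in $U$ and whose difference satisfies $|p_+|\ge|p_-|$. This inequality persists, and $|p_+|$ grows by a factor of at least $\frac12(a+a')>1$ at each step. The orbits must therefore coincide. So the closed set of points whose orbit stays in $U$ meets each translate of $V_+$ at most once. It is null by Fubini's theorem.

Each half-step is a polynomial map whose Jacobian determinant is not identically zero. Indeed, $I-\alpha\nabla_{xx}^2E$ is negative definite for large multiples of a generic $y$, and similarly for the other block. Thus preimages of null sets under $\Phi$ are null. The interiors of countably many balls $U$ cover all the limits $w_*$ under consideration, which proves the lemma. ∎

**Theorem 3.2.** *Let $f_1,\dots,f_N$ be independent standard Gaussian vectors in $\mathbb C^d$, with $N\ge Cd$. With probability at least $1-4e^{-cd}$, the following hold for all $v\ne0$, all $\omega\in\mathbb R^N$ and all $\lambda>0$.*

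(A) *For every $\alpha>0$ and almost every admissible initial guess, the iterates (3.1) converge to a point satisfying the bounds of Theorem 2.4. If $\omega=0$, they converge R-linearly to $(e^{i\theta}v,e^{i\theta}v)$ for some real $\theta$.*

(B) *For every initial guess and every $k\ge0$, the safeguarded iterates satisfy*
$$E(w_k)\le\max\left\{\Big(1-\frac{c}{1+d^2/N+\lambda/\|v\|^2}\Big)^kE(w_0),\ C\|\omega\|_N^2\right\}.$$

**Proof.** Assume again that Proposition 2.3 applies. The first claim of (A) follows from Lemma 3.1 and Theorem 2.4.

Let $\omega=0$. Near the limit we have $\nabla^2E\succeq-\varepsilon\|v\|^2I$. At each nearby point with $E>0$, Proposition 2.3 therefore gives either $\|\nabla E\|>\varepsilon\|v\|\sqrt E$ or
$$\varepsilon\sqrt E<\big|\|x\|^2-\|y\|^2\big|=\frac{|\langle\nabla E,(x,-y)\rangle|}{2\lambda}.$$
In both cases $\|\nabla E\|^2\ge c'E$, with $c'>0$ depending on $v$ and $\lambda$. By (3.2), both $E(w_k)$ and $\|w_{k+1}-w_k\|$ decay geometrically. This proves (A).

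For (B), note that neither the rescaling nor the whole iteration increases $E$. Consider a rescaled point with $\sigma=\sqrt E>\|\omega\|_N/\varepsilon$. Put $\varrho^2=\|x\|^2+\sigma$. Since $\|x\|^2=\|yx^*\|_F$, (2.2) gives $\varrho^2=O(R^2)$. By (R0),
$$\|\mathcal M(pp'^*)\|_N^2\le C_0\Gamma\|p\|^2\|p'\|^2\quad\text{for all }p,p'. \tag{3.3}$$
Proposition 2.3 leaves two cases.

*Case 1: $\|\nabla E\|>\varepsilon\sigma R$.* By (3.3), $\|\nabla E\|=O(L\varrho)$, and $\|\nabla^2E\|=O(L)$ on the ball of radius $\varrho$ around the point. For small $c_0$ the sweep stays in this ball. Its displacement is $-\alpha\big(\nabla E+O(c_0\|\nabla E\|)\big)$. It therefore lowers $E$ by at least
$$\frac\alpha2\|\nabla E\|^2\ge\frac{c\sigma^2R^2}{\lambda+\Gamma R^2}\ge\frac{cE}{\Gamma+\lambda/\|v\|^2}.$$

*Case 2: The smallest eigenvalue of $\nabla^2E$ is below $-\varepsilon R^2$.* Let $p$ be a unit eigenvector for it. The odd powers of $t$ cancel in the average below, so (3.3) gives
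$$\tfrac12\big(E(w+tp)+E(w-tp)\big)\le E(w)-\tfrac12\varepsilon R^2t^2+C_0\Gamma t^4.$$
The line search lowers $E$ by at least $cR^4/\Gamma\ge cE/\Gamma$. ∎

For $\omega=0$ and $\lambda=O(\|v\|^2)$, the safeguarded method thus reduces $E$ by a factor $\delta$ in $O((1+d^2/N)\log(1/\delta))$ iterations. Inequality (2.2) converts this into a bound on the error. For the unmodified iteration, part (A) does not bound the time spent before the linear phase.

## 4. The Real Case

Step 5 used continuous rotations of the phases, which have no real analogue. The answer over $\mathbb R$ is indeed different.

**Theorem 4.1.** *Let $f_1,\dots,f_N$ be independent standard Gaussian vectors in $\mathbb R^d$, let $x,y$ range over $\mathbb R^d$, and let $\omega=0$. Fix $\kappa_0>0$. The following hold with probability tending to 1 as $d\to\infty$.*

(A) *Let $\kappa_0<\sqrt{12}$ and $N\ge d^2/\kappa_0$. For all $v$ and all $\lambda>0$, the only second-order critical points of $E$ are $\pm(v,v)$. Consequently (3.1) converges to one of them from almost every admissible initial guess.*

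(B) *Let $\kappa_0>\sqrt{12}$ and $C(\kappa_0)d\le N\le d^2/\kappa_0$. There is a signal $v$ with the following property. For every $\lambda>0$, there is a nonempty open set of initial guesses from which (3.1) stays away from $\pm(v,v)$, for every step size that makes the initial guess admissible.*

**Proof of (A).** Take $\mathcal F$ to be $\varepsilon$-regular, with $\varepsilon$ small in terms of $\kappa_0$. By (2.3), every symmetric $Z$ of rank at most 3 satisfies
$$(1-O(\varepsilon))K(Z)\le\|\mathcal M(Z)\|_N^2\le(1+O(\varepsilon))\big(K(Z)+\kappa_0\|Z\|_F^2\big). \tag{4.1}$$
Consider a second-order critical point. Here $q=0$, and (2.7) gives $Sz=0$ and $Su=2\lambda u$. Hence $u\perp z$. If $h$ is the component of $v$ orthogonal to $z$, then
$$\|r\|_N^2=\operatorname{tr}(S\Delta)=-2\lambda\|u\|^2-h^TSh.$$
If $h=0$, then $u=0$ and $\Delta=0$, as required. Suppose $h\ne0$, and normalize $\|v\|=1$.

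*Step 1: Location of $z$.* Put $s=\|z\|^2$ and $t=\|h\|^2\in(0,1]$. Cauchy–Schwarz and (2.8) give, respectively,
$$-h^TSh\le\|r\|_N\|\mathcal M(hh^T)\|_N,\qquad-2h^TSh\le\|\mathcal M(hz^T+zh^T)\|_N^2.$$
Also $\|\Delta\|_F^2\ge(1-s)^2+2st+\|u\|^4$. Since $\sqrt{12}<3.5$, (4.1) yields $\|u\|=O(1)$ and
$$2(1-s)^2+4st\le\min\{6.5\,t^2,\ 5.5\,st\}. \tag{4.2}$$
These inequalities force $s>0$, $s\le2t$ and $|1-s|\le2t$, so $t\ge\frac14$. They also force $t>1-s$, since otherwise they would give both $8s\le9t$ and $4t\le3s$. The solutions of (4.2) with $s\ge0$ and $0<t\le1$ thus form a compact set. On it,
$$\mu:=s-|v^Tz|=s-\sqrt{s(1-t)}$$
is bounded below by a positive absolute constant.

*Step 2: $u=0$.* For this step only, use the coordinates of Lemma 2.2 with $W=\operatorname{span}\{z,u,v\}$. The numbers $s$ and $\mu=s-|v^Tz|$ change by $O(\varepsilon)$, and now $u^Tz=O(\varepsilon\|u\|)$. We still have $Sz=0$ and $u^TSu\ge0$. Moreover,
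$$S=2\Delta+\tau I+\operatorname{diag}(\rho_j)+O(\varepsilon),\qquad\rho_j=\kappa_j\Delta_{jj},\qquad0\le\kappa_j\le4.$$
Thus the vector with entries $(2s+\tau+\rho_j)z_j-2(v^Tz)v_j$ has norm $O(\varepsilon)$.

Let $\mathcal I$ be the set of $j$ with $\Delta_{jj}>0$ and $\tau+\rho_j\ge-\mu$. For $j\in\mathcal I$ we have $|v_j|\le|z_j|$, so the $j$th entry has modulus at least $\mu|z_j|$. Hence
$$\sum_{\mathcal I}\Delta_{jj}\le\sum_{\mathcal I}z_j^2=O(\varepsilon^2).$$

We claim that $\tau\le-\mu/3$. We may assume $\tau\ge-\mu$. Then $\mathcal I$ contains every $j$ with $\Delta_{jj}>0$, so $\sum_j|\Delta_{jj}|=-\tau+O(\varepsilon^2)$. Therefore $\rho_j\ge4\tau-O(\varepsilon^2)$ for all $j$, and
$$0=z^TSz\ge2s\mu+5s\tau-O(\varepsilon).$$
This proves the claim.

It follows that $\tau+\rho_j\le-\mu/4$ for every $j$. So $0\le u^TSu\le(-\mu/4+O(\varepsilon))\|u\|^2$, and $u=0$.

*Step 3: A computation in a plane.* The vectors $z$ and $v$ are independent. Put $m_i=\frac1N\sum_n(f_n^Tz)^{4-i}(f_n^Tv)^i$. From $Sz=0$ we get $m_0=m_2$ and $m_1=m_3$. The second-order condition on $\operatorname{span}\{z,v\}$ reads
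$$\begin{pmatrix}2m_0&2m_1\\2m_1&3m_0-m_4\end{pmatrix}\succeq0.$$
With $\beta=1-(m_1/m_0)^2$ and $\phi=m_4/m_0-1$, it gives $\phi\le2\beta$.

For $Z=a_0zz^T+\frac12a_1(zv^T+vz^T)+a_2vv^T$, consider the quadratic forms
$$\mathcal K=\frac{\|\mathcal M(Z)\|_N^2}{m_0}=\frac1{m_0}\sum_{i,j=0}^2m_{i+j}a_ia_j,\qquad\mathcal D=4a_0a_2-a_1^2.$$
The form $\mathcal K$ is positive definite, with leading minors $1$, $\beta$ and $\phi\beta$. So $0<\beta\le1$ and $\psi=\phi/\beta\in(0,2]$. Hence
$$\frac{(\phi\beta)^2}{(\phi+4\beta)^3}=\frac{\beta\psi^2}{(\psi+4)^3}\le\frac1{54}. \tag{4.3}$$

Diagonalize the forms simultaneously as $\mathcal D=p_0^2-p_1^2-p_2^2$ and $\mathcal K=\sum_ik_ip_i^2$, with $k_1\ge k_2$. A direct expansion gives
$$\det(\mathcal K-k\mathcal D)=\phi\beta+(\phi+4\beta)k-4k^3=-4(k-k_0)(k+k_1)(k+k_2).$$
So $k_0=k_1+k_2$. The left side of (4.3) therefore equals $\chi^2/(4(1-\chi)^3)$, where $\chi=k_1k_2/k_0^2$.

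Now $k_0=\min_{\mathcal D>0}\mathcal K/\mathcal D$ and $k_2=\min_{\mathcal D<0}\mathcal K/|\mathcal D|$. The form $\mathcal D$ is a positive multiple of the determinant of $Z$ on the plane. Every $Z$ satisfies $K(Z)\ge4|\det Z|$, while the identity of the plane has $K(Z)+\kappa_0\|Z\|_F^2=8+2\kappa_0$. By (4.1),
$$k_0/k_2\le2+\kappa_0/2+O(\varepsilon)<2+\sqrt3.$$
Thus $2-\sqrt3<k_2/k_0\le\frac12$, and $\chi>3\sqrt3-5$. The increasing function $\chi^2/(4(1-\chi)^3)$ equals $1/54$ at $3\sqrt3-5$. This contradicts (4.3). Lemma 3.1 completes the proof of (A). ∎

**Proof of (B).** Let $\kappa=d^2/N\ge\kappa_0$, and let $\varepsilon$ be small in terms of $\kappa_0$. With probability tending to 1, the set $J=\{1,2\}$ satisfies (R1) and $\{f_n\}_{n\ge3}$ is $\varepsilon$-regular. As in Lemma 2.2, a change of variables depending only on $f_1,f_2$ makes $f_1/\sqrt d$ and $f_2/\sqrt d$ the first two coordinate vectors. Define
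$$v=\tfrac1{\sqrt2}(1,1,0,\dots,0)^T,\quad v'=\tfrac1{\sqrt2}(1,-1,0,\dots,0)^T,\quad s=\frac{2+\kappa}{6+\kappa},\quad X_*=sv'v'^T,$$
$$K_\kappa(Y)=K(Y)+\kappa(Y_{11}^2+Y_{22}^2),\qquad\Psi(X)=K_\kappa(X-vv^T).$$
Write $X=zz^T-uu^T=X_*+Y$. For $\|Y\|_F\le1$, (2.1) gives $E\ge\Psi(X)-O(\varepsilon)$. At the single point $x=y=\sqrt s\,v'$ we have $E\le\Psi(X_*)+O(\varepsilon)$ with probability tending to 1, by Chebyshev's inequality conditional on $f_1,f_2$.

The choice of $s$ gives
$$\Psi(X)-\Psi(X_*)=K_\kappa(Y)-4(1+s)v^TYv-2(1-s)\sum_{j\ge3}Y_{jj}.$$
Let $\|Y\|_F=\delta<\frac12$, and note that $s>\frac12$. The matrix $X$ has at most one positive eigenvalue, and $v'^TXv'\ge s-\delta$. Hence $p^TYp\le(p^TYv')^2/(s-\delta)$ for all $p\perp v'$. On the other hand,
$$K_\kappa(Y)\ge(4+2\kappa)(v^TYv')^2+4\sum_{j\ge3}(Yv')_j^2.$$
Combining these inequalities, we find
$$\Psi(X)-\Psi(X_*)\ge\Big(1-\frac s{s-\delta}\cdot\frac{4(4+\kappa)}{(2+\kappa)^2}\Big)K_\kappa(Y).$$
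The last fraction decreases in $\kappa$ and is below 1 exactly when $\kappa^2>12$. So for suitable $\delta,c>0$ depending only on $\kappa_0$, the right side is at least $2c\delta^2$.

For small $\varepsilon$, the open set
$$\Omega=\{(x,y):\|X-X_*\|_F<\delta,\ E(x,y)<\Psi(X_*)+c\delta^2\}$$
is therefore nonempty. Moreover $E>\Psi(X_*)+c\delta^2$ wherever $\|X-X_*\|_F=\delta$. Each half-step traverses a segment on which $E$ is convex, and it does not increase $E$. Thus no orbit leaves $\Omega$. Since $\|vv^T-X_*\|_F\ge1$, the orbit stays away from $\pm(v,v)$. ∎

## Appendix A. Regularity of Gaussian frames

We prove Lemma 2.1. Fix $\delta\in(0,1)$ small in terms of $\varepsilon$. Then take a truncation level $H$ large in terms of $\delta$, and finally take $N/d$ large in terms of both.

*Submatrices.* If $|J|=m$, the singular values of $F_J$ lie within $C(\sqrt m+t)$ of $\sqrt d$, except with probability $2e^{-t^2}$. This is [18, Theorem 4.6.1], whose proof also applies over $\mathbb C$. Take $t^2=\delta^2d+2m\log(eN/m)$ and sum over all $J$. With probability at least $1-2e^{-\delta^2d}$, the singular values of every $F_J$ are
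$$\sqrt d+O\big(\delta\sqrt d+\sqrt{m\log(eN/m)}\big). \tag{A.1}$$

For a unit vector $w$, any $m$ of the numbers $|f_n^*w|^2$ therefore have sum at most $C(d+m\log(eN/m))$. The $m$th largest of them is at most
$$C\big(d/m+\log(eN/m)\big). \tag{A.2}$$
Squaring and summing gives (R0), since $\frac1N\sum_m\log^2(eN/m)\le5$.

Now let $g\in\mathbb R^N$, and let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered moduli of its entries. Integrate the bound for sums over the sets $\{n:|g_n|>t\}$, using $m\log(eN/m)\le\sum_{j\le m}\log(eN/j)$. This gives
$$\frac1N\sum_n|g_n||f_n^*w|^2\le\frac CN\Big(d\|g\|_\infty+\sum_jg_{(j)}\log\frac{eN}j\Big)\le C\Big(\frac dN\|g\|_\infty+\|g\|_N\Big). \tag{A.3}$$

*Truncated moments.* Put $\ell_n(w)=\operatorname{Re}(f_n^*w)$ and $\psi_n(w)=\min\{\ell_n(w)^2,H\}$. For fixed unit vectors $w,h$, Bernstein's inequality shows that $\frac1N\sum_n\psi_n(w)\ell_n(h)^2$ is within $\delta$ of its mean, except with probability $2e^{-c\delta^2N/H^2}$.

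Take a union bound over a $\delta/\sqrt H$-net for $w$ and a $\frac14$-net for $h$. The estimate extends to all $h$, with twice the error, because it concerns a real quadratic form. It extends to all $w$ by (A.3), the bound $\|F_{\{1,\dots,N\}}\|=O(\sqrt N)$, and
$$|\psi_n(w)-\psi_n(w')|\le\min\{H,\ 2\sqrt H\,|f_n^*(w-w')|\}.$$
For large $H$, truncation changes the mean by at most $\delta$. So, outside a further event of probability $2e^{-d}$,
$$\frac1N\sum_n\psi_n(w)\ell_n(h)^2=\mathbb E\,\ell_1(w)^2\ell_1(h)^2+O(\delta)\quad\text{for all unit }w,h. \tag{A.4}$$

*The set $J$.* Given $W$, choose an orthonormal basis $w_i$ of $W$ as a real space. List the unit vectors $w_i$ and $(w_i+w_j)/\sqrt2$, $i<j$; there are at most 21. Put $k=\lfloor d^2/(\delta^2N)\rfloor$. Let $J$ consist of the indices of the $k$ largest $|\omega_n|$ and, for each listed $w$, of the $k$ largest $|f_n^*w|$.

Then $|J|\le22d^2/(\delta^2N)$, so (A.1) gives (R1) for large $N/d$. Outside $J$ we have $|\omega_n|\le\|\omega\|/\sqrt{k+1}\le(N/d)\|\omega\|_N$. Thus (A.3) gives (R3) with an absolute constant.

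For a listed $w$, put $g_n=\ell_n(w)^2\mathbf 1_{n\notin J}-\psi_n(w)$. By (A.2),
$$\|g\|_N\le H\sqrt{\frac{|J|}N}+\frac{Cd}{\sqrt{N(k+1)}}+\Big(\int_0^1\big(C\log(e/t)-H\big)_+^2\,dt\Big)^{1/2},$$
$$\frac dN\|g\|_\infty\le\frac dN\Big(H+\frac{Cd}{k+1}+C\log\frac{eN}{k+1}\Big).$$
Both right sides are $O(\delta)$. By (A.3) and (A.4),
$$\frac1N\sum_{n\notin J}\ell_n(w)^2\ell_n(h)^2=\mathbb E\,\ell_1(w)^2\ell_1(h)^2+O(\delta)$$
for every listed $w$ and every unit $h$. Polarization in $w$ and in $h$ gives (R2). ∎
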